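# Dependence Control by Folding: The Exact Order of Power Schedules over Reversible Fading with Nonnegative Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence control fixes the marginal distribution of the transmit power and chooses its temporal dependence so that the backlog tail decays faster. This paper determines when one choice is at least as good as another on every channel. The power takes finitely many values and is independent of fading and traffic. The fading ranges over all finite reversible Markov chains with nonnegative spectrum. The decay rate is conditional on the power sequence, which makes no difference for periodic or Sturmian schedules.

We prove that an ergodic control $X$ is always at least as good as an ergodic control $Y$ with the same marginal if and only if the time axis of $Y$ can be folded onto that of $X$, at half-slot points, with matching powers and uniform mean thickness. We then ask whether a best dependence structure exists. With three or more power levels it never does. With two levels it does when the smaller mass is a fraction with numerator at most four, and it does not for $5/11$ or for Lebesgue-almost every mass. A null set of masses is left undecided. Finally, for two levels and any mass, the Sturmian schedule is at least as good as every first-order Markov control in unconditional decay rate.

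## 1 Introduction

The delay on a wireless link depends on the order in which good and bad slots occur, as well as on how often they occur. Sun and Jiang identified this temporal dependence as a resource [2] and proposed to control it [1]. A controllable parameter, such as power, keeps its marginal distribution, and its dependence is designed to increase the decay rate of backlog and delay. They showed that supermodular ordering of the controls suffices to order the decay rates, remarked that it is not necessary, and constructed Markov controls from copulas. Further sufficient conditions appear in [3].

Two basic questions remain: which dependence structures are better than which, and is there a best one? A transmitter that does not know the fading statistics needs answers that hold across a class of channels. We take the class of finite reversible Markov channels with nonnegative spectrum, and controls with finitely many levels that are independent of fading and traffic. The main result is as follows.

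1. The order of dependence structures has an exact geometric description.

   Write each control on a paper tape. For ergodic controls with the same marginal, $X$ has a conditional decay rate at least that of $Y$, for all channels and all stable traffic, if and only if the tape of $Y$ can be folded evenly onto the tape of $X$ (Theorem 1). The condition involves neither the channel nor the numerical power values. For periodic schedules it is a linear feasibility problem. The statement has the form of Blackwell's comparison of experiments [4], with folding in place of garbling. For time-periodic parabolic operators, particular changes of time are known to order the principal eigenvalue, namely slowing down [5] and reflection [6]. We know of no earlier necessary and sufficient condition.

We obtain two further results on the design of controls.

2. The existence of a best dependence structure depends on the arithmetic of the marginal.

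   There is no best control with three or more levels. With two levels and smaller mass $p$, the Sturmian schedule is best if $p$ has numerator at most four (Theorem 2). There is no best control if $4/9<p<1/2$, or for almost every $p$ (Theorem 3). In contrast, Sturmian sequences are optimal at every frequency for multimodular costs [7, 8] and convex pair interactions [9].

3. With two levels, one deterministic schedule does at least as well as all Markov copulas.

   For every $p$ and every channel in the class, the Sturmian schedule has an unconditional decay rate at least that of any first-order Markov control with the same marginal (Theorem 4).

The proof of Theorem 1 uses entropy in one direction, and convex duality with a zero-temperature limit in the other. This plan, including the pullback of a Markov field along a homomorphism, comes from Kopparty and Rossman's work on homomorphism counts of finite graphs [10], which is the closest earlier work in method. The nonnegative spectrum enters through the nonnegativity of the Sinkhorn divergence [11], whose short proof we include.

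Sec. 2 gives the model. Sec. 3 presents the order, and Sec. 4 treats the design of controls. Sec. 5 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Basic Concepts

Let $\mathcal X\subset[0,\infty)$ be a finite set of power levels, and let $\nu$ be a distribution with support $\mathcal X$. A *control* is a stationary process $X=(X_t)_{t\in\mathbb Z}$ with marginal $\nu$.

A *channel* consists of a stationary irreducible Markov chain $J$ on a finite set $E$, with transition matrix $P$ and stationary law $\pi$, and a gain function $h:E\to(0,\infty)$. The instantaneous capacity is
$$C(t)=\log\bigl(1+X_t\,h(J_t)\bigr).$$

When there are two levels, we name them $0$ and $1$ and put $p=\nu(1)$. The *Sturmian control* is
$$X_t=\lfloor (t+1)p+U\rfloor-\lfloor tp+U\rfloor,\qquad U\text{ uniform on }[0,1].$$
Its support is uniquely ergodic, and it is periodic when $p$ is rational [12].

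### 2.2 Queueing Behavior

Let $A(n)$ and $S(n)$ be the total arrivals and capacity in slots $-n,\dots,-1$. The stationary backlog is $B=\sup_{n\ge0}(A(n)-S(n))$. Its conditional and unconditional decay rates are
$$\gamma(X)=\lim_{b\to\infty}-\tfrac1b\log\mathbb P(B>b\mid X),\qquad 
\bar\gamma(X)=\liminf_{b\to\infty}-\tfrac1b\log\mathbb P(B>b).$$
The first is the rate seen by a transmitter that draws its schedule in advance. For a constant arrival rate $\lambda$, the delay is $B/\lambda$ up to rounding, so comparisons of backlog carry over to delay.

### 2.3 Assumption

The following assumption holds throughout.

**Assumption 1.**

1. The control, the channel and the arrivals are independent.
2. $P$ is reversible and its eigenvalues are nonnegative.
3. The arrivals are stationary with finite exponential moments. The limit $\kappa^A(\theta)=\lim_n\frac1n\log\mathbb Ee^{\theta A(n)}$ is finite and differentiable on $\mathbb R$, and $\dot\kappa^A(0)<\mathbb EC(0)$.

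Condition 2 holds for every sampled continuous-time reversible chain. It also holds for the birth–death models of slow fading [13] when the holding probabilities are at least $1/2$.

## 3 Dependence Order

This section expresses the decay rates through matrix products, defines folding, and states the comparison theorem.

### 3.1 Measure Identity

Put $K_{ij}=\pi_i^{1/2}P_{ij}\pi_j^{-1/2}$. This matrix is symmetric, positive semidefinite and entrywise nonnegative. It is irreducible with a positive diagonal, hence primitive. For fixed $\theta$, let $D_x$ be the diagonal matrix with entries $d_x(i)=(1+xh(i))^{-\theta}$, and put
$$Z(x_1\cdots x_n)=\mathbf 1^{\mathsf T}D_{x_1}KD_{x_2}\cdots KD_{x_n}\mathbf 1 .$$
Then $\mathbb E[e^{-\theta S(n)}\mid X]$ equals $Z(X_{-n}\cdots X_{-1})$ up to bounded factors.

By primitivity, the entries of $D_{x_1}K\cdots KD_{x_n}\mathbf 1$ have uniformly bounded ratios. So there is a constant $c_0$ such that, for all words $u,v$,
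$$|\log Z(uv)-\log Z(u)-\log Z(v)|\le c_0. \tag{1}$$
Define
$$\kappa_X(\theta)=\lim_n\tfrac1n\mathbb E\log Z(X_1\cdots X_n),\qquad
\bar\kappa_X(\theta)=\limsup_n\tfrac1n\log\mathbb EZ(X_1\cdots X_n).$$
Jensen's inequality gives $\kappa_X\le\bar\kappa_X$. By (1), the first limit is approached with error at most $c_0/n$. Hence $\kappa_X(\theta)$ is weakly continuous in the law of $X$.

The first lemma is the standard link between these functions and the queue [14].

**Lemma 1.** *If $X$ is ergodic, then almost surely*
$$\gamma(X)=\sup\{\theta>0:\kappa^A(\theta)+\kappa_X(\theta)<0\},$$
*and*
$$\sup\{\theta>0:\kappa^A(\theta)+\bar\kappa_X(\theta)<0\}\le\bar\gamma(X)\le\gamma(X). \tag{2}$$
*The first inequality is an equality if $X$ is an irreducible Markov chain. Both are equalities if the support of $X$ is uniquely ergodic.*

*Proof.* By the subadditive ergodic theorem and convexity, the limiting conditional cumulant function of $A(n)-S(n)$ is almost surely $\kappa=\kappa^A+\kappa_X$. The top Lyapunov exponent of a stationary product of uniformly positive matrices is analytic in the matrices [15]. Applied to blocks of slots, this shows that $\kappa$ is differentiable. Also $\dot\kappa(0)=\dot\kappa^A(0)-\mathbb EC(0)<0$.

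Summing Chernoff bounds over $n$ shows that the decay rate is at least any $\theta>0$ with $\kappa(\theta)<0$. If the supremum $\gamma$ of these values is finite, the Gärtner–Ellis lower bound at $n\sim b/\dot\kappa(\gamma)$ gives the reverse inequality.

The same Chernoff bounds give the first inequality in (2). For Markov $X$, the function $\bar\kappa_X$ is the logarithm of a simple Perron root, so the lower bound also applies. For the second inequality, let $\gamma'>\gamma(X)$. For large $b$, we have $\mathbb P(B>b\mid X)\ge e^{-\gamma'b}$ with probability at least $1/2$.

Under unique ergodicity, block frequencies converge uniformly on the support, and (1) gives $\bar\kappa_X=\kappa_X$. ∎

The next lemma lets us use nonergodic controls as competitors.

**Lemma 2.** *Fix a channel, $\theta$ and $\varepsilon>0$. For every control $Y$ there is an ergodic control $Y'$ with $\bar\kappa_{Y'}(\theta)\le\kappa_Y(\theta)+\varepsilon$.*

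*Proof.* Partition the circle into intervals indexed by the words $u\in\mathcal X^n$, with lengths $\mathbb P(Y_1\cdots Y_n=u)$. Concatenate the words visited by an irrational rotation with a uniform starting point, and shift by a uniform offset modulo $n$. The result is ergodic and has marginal $\nu$. Uniform equidistribution and (1) give the bound with $\varepsilon=2c_0/n$. ∎

### 3.2 Folding

Cut each slot of a tape into two halves, called *cells*. We describe a cell by the sequence $\omega\in\Omega=\mathcal X^{\mathbb Z}$ seen from it: its own slot has index $0$, and the neighbouring slot that it touches has index $1$. Define
$$(\rho\omega)_t=\omega_{-t},\qquad(\tau\omega)_t=\omega_{1-t}.$$
Then $\rho\omega$ is the other half of the same slot, $\tau\omega$ is the cell across the slot boundary, and $\sigma=\rho\tau$ is the shift. A typical cell of $X$ has law
$$\mu_X=\tfrac12\bigl(\operatorname{Law}(X)+\operatorname{Law}(\rho X)\bigr),$$
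which is invariant under $\rho$ and $\tau$.

**Definition 1.** A *folding* of $Y$ is a stationary sequence $(\xi_t,\eta_t)_{t\in\mathbb Z}$ in $\Omega^2$ such that
$$\eta_t\in\{\xi_t,\rho\xi_t\},\qquad \xi_{t+1}\in\{\eta_t,\tau\eta_t\},$$
and the sequence of central letters $(\xi_t(0))_t$ has the law of $Y$. Its *load* is $\frac12(\operatorname{Law}(\xi_0)+\operatorname{Law}(\eta_0))$. We write $X\le_{\rm fold}Y$ if some folding of $Y$ has load $\mu_X$.

The two halves of slot $t$ of $Y$ are laid on the cells $\xi_t$ and $\eta_t$. At each half-slot point, the tape of $Y$ either continues to the next cell or is creased and covers the same cell again. The condition on the load says that all cells of $X$ are covered equally often on average.

**Example 1.** Let $Y$ repeat each symbol of $X$ exactly $k$ times. Lay each group of $k$ slots across one slot of $X$. For odd $k$, cover each half $k$ times. For even $k$, cover the halves $k-1$ and $k+1$ times, in random order. Thus $X\le_{\rm fold}Y$. With Theorem 1, this is a discrete counterpart of the monotonicity in frequency in [5].

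The order has a dual form. For a continuous function $W$ on $\Omega$, let $V_Y(W)$ be the largest integral of $W$ against the load of a folding of $Y$.

**Lemma 3.** *$X\le_{\rm fold}Y$ if and only if $\int W\,d\mu_X\le V_Y(W)$ for every continuous $W$.*

*Proof.* The laws of foldings of $Y$ form a convex set. It is weakly compact because the constraints are closed. It is nonempty because $\eta_t=\sigma^tY$, $\xi_t=\rho\eta_t$ is a folding. The set of loads inherits these properties, and the Hahn–Banach separation theorem applies. ∎

### 3.3 Exact Comparison

The following theorem shows that folding is the only way for one control to be at least as good as another on every channel.

**Theorem 1.** *Under Assumption 1, the following are equivalent for controls $X$ and $Y$ with the same marginal.*

(i) *$X\le_{\rm fold}Y$.*

(ii) *$\kappa_X(\theta)\le\kappa_Y(\theta)$ for every channel and every $\theta>0$.*

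*If $X$ and $Y$ are ergodic, these are also equivalent to:*

(iii) *$\gamma(X)\ge\gamma(Y)$ for every channel and every arrival process.*

*Constant arrival rates suffice in (iii). If both controls have uniquely ergodic support, $\gamma$ may be replaced by $\bar\gamma$.*

*Proof.* Appendix A proves that (i) implies (ii), and Appendix B proves the converse. Lemma 1 shows that (ii) implies (iii), and gives the last sentence.

Suppose (ii) fails, and choose $\lambda$ with
$$\kappa_Y(\theta)<-\lambda\theta<\kappa_X(\theta). \tag{3}$$
Since $\kappa_X(\theta)\le0$ and $\kappa_Y(\theta)\ge-\theta\,\mathbb EC(0)$, we have $0<\lambda<\mathbb EC(0)$. For arrivals at constant rate $\lambda$, Lemma 1 gives $\gamma(X)<\theta\le\gamma(Y)$. ∎

**Remark 1.** Appendix A uses only that the $D_x$ are positive diagonal matrices. So (i) implies (ii) for any capacity function of the control and the channel state.

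**Remark 2.** Let $X$ and $Y$ be periodic schedules with uniform phases and periods $q$ and $q'$. A folding induces a circulation on the pairs (half-slot phase of $Y$, cell of $X$). Conversely, every normalized circulation defines a stationary Markov folding. Thus (i) is a linear feasibility problem with $O(qq')$ variables.

## 4 Application

### 4.1 Best Dependence

Call an ergodic control $X$ *best* if $\gamma(X)\ge\gamma(Y)$ for all ergodic controls $Y$ with the same marginal, all channels and all arrival processes. Call a control *least* if $X\le_{\rm fold}Y$ for all controls $Y$ with the same marginal.

An ergodic control is best exactly when it is least. One direction is Theorem 1. For the other, suppose $X$ is not least. Then (3) holds for some $Y$ and some channel. Lemmas 1 and 2 give an ergodic $Y'$ with
$$\bar\gamma(X)\le\gamma(X)<\bar\gamma(Y')\le\gamma(Y').$$
This also shows that the nonexistence results below hold for $\bar\gamma$ as well as for $\gamma$.

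The first result gives marginals for which a best control exists. It holds for both rates by (2), and it is proved in Appendix C.

**Theorem 2.** *Under Assumption 1, let there be two levels, with $p=k/q\le1/2$ and $1\le k\le4$. Then the Sturmian control is best.*

The next result shows that such marginals are exceptional. For $p\le1/2$, write $p_1=\{1/p\}$ and $p_{j+1}=\{1/p_j\}$, stopping if $0$ is reached. Here $\{\cdot\}$ is the fractional part, so the $p_j$ are the tails of the continued fraction of $p$. The proof is in Appendix D.

**Theorem 3.** *Under Assumption 1, there is no best control in either of the following cases.*

1. *There are at least three levels.*
2. *There are two levels, and $0<p_j<1/4$ for some $j\ge1$.*

*Case 2 includes every $p\in(4/9,1/2)$ and Lebesgue-almost every $p\in(0,1/2)$.*

**Example 2.** Every two-level marginal with denominator at most ten has a best control. The first failure is at $p=5/11$. There, the proof shows that the schedule with period $00101001101$ is strictly better than the Sturmian schedule $00101010101$ for some channel and some constant arrival rate.

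### 4.2 Markov Copulas

Even when no best control exists, the two-level Markov controls of [1] can all be replaced by a single schedule.

**Theorem 4.** *Under Assumption 1, let there be two levels. Let $X$ be the Sturmian control, and let $Y$ be an irreducible first-order Markov control with the same marginal. Then $\bar\gamma(X)\ge\bar\gamma(Y)$ for every channel and every arrival process.*

The proof uses an arithmetic–geometric mean inequality. Its case $a=b=1$ is due to Bhatia and Kittaneh [16].

**Lemma 4.** *Let $M_0,M_1$ be positive semidefinite, and let $a,b\ge0$ be coprime integers with $aM_0+bM_1\preceq(a+b)I$. Then the product of the matrices along a Sturmian period with $a$ zeros and $b$ ones has spectral radius at most $1$.*

*Proof.* We use induction on $a+b$. The case $ab=0$ is immediate. By symmetry, assume $a\ge b\ge1$.

Up to rotation, the period is the image under $1\mapsto10$ of the Sturmian period with $a-b$ zeros and $b$ ones [12]. So the product has the same spectrum as the shorter product in $M_0$ and $M_1'=M_0^{1/2}M_1M_0^{1/2}$. This follows by conjugation when $M_0$ is invertible, and by continuity otherwise. Moreover,
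$$(a-b)M_0+bM_1'\preceq(a-b)M_0+(a+b)M_0-aM_0^2=a(2M_0-M_0^2)\preceq aI.$$
The induction hypothesis applies. ∎

*Proof of Theorem 4.* Assume $p\le1/2$. Put $r=p/(1-p)$ and $M_x=K^{1/2}D_xK^{1/2}$. Let $Q$ be the symmetrized transition matrix of $Y$. Its eigenvectors depend only on $p$, and its second eigenvalue is at least $-r$. Hence
$$Q\succeq Q^-=\begin{pmatrix}1-r&\sqrt r\\ \sqrt r&0\end{pmatrix}.$$

The number $e^{\bar\kappa_Y(\theta)}$ is the spectral radius of $(Q\otimes K)\operatorname{diag}(D_0,D_1)$. It is therefore the spectral radius of the symmetric block matrix $[Q_{xy}M_x^{1/2}M_y^{1/2}]$. So it is at least the largest eigenvalue $\lambda^-$ of the same block matrix built from $Q^-$.

Divide $M_0$ and $M_1$ by $\lambda^-$. The block matrix of $Q^-$ is then at most $I$, and a Schur complement gives
$$(1-r)M_0+rM_0^{1/2}M_1M_0^{1/2}\preceq I.$$
For rational $p$, Lemma 4 and the substitution $1\mapsto10$ give $\kappa_X(\theta)\le\log\lambda^-$. Both sides are continuous in $p$, so the inequality holds for all $p$. Thus $\bar\kappa_X=\kappa_X\le\bar\kappa_Y$, and Lemma 1 completes the proof. ∎

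## 5 Concluding Remarks

For reversible fading with nonnegative spectrum, folding describes exactly when one dependence structure has a conditional decay rate at least that of another on every channel. It also shows that a best dependence structure exists for short two-level frames and fails to exist for almost every marginal.

The existence results fall short of a full classification. They leave a null set of two-level marginals undecided, including $p=5/12$ and $p=(3-\sqrt5)/2$. We do not know whether any irrational $p$ has a best control. We also have not characterized the order of unconditional rates for general random controls.

## A Proof of Theorem 1: Sufficiency

We prove the inequality for any primitive, entrywise nonnegative, symmetric positive semidefinite $K$ and any positive diagonal matrices $D_x$.

We may assume that $K$ has positive entries. Indeed, with the sum of the entries as norm,
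$$\kappa_X=\inf_n\tfrac1n\mathbb E\log\|D_{X_1}K\cdots D_{X_n}K\|.$$
If $K$ is replaced by $K+\varepsilon\mathbf 1\mathbf 1^{\mathsf T}$, this is an infimum of continuous nondecreasing functions of $\varepsilon$. It therefore converges to $\kappa_X$ as $\varepsilon\downarrow0$.

**Step 1: an entropy identity.** Let $H$ denote Shannon entropy. For a law $q$ on $E^2$ with marginals $m,m'$, put
$$g(q)=\sum_{i,j}q_{ij}\log\frac{K_{ij}}{q_{ij}}-\tfrac12H(m)-\tfrac12H(m').$$
Since $K$ is symmetric, $g(q^{\mathsf T})=g(q)$.

Let $\Gamma_x$ be the law on $E^n$ proportional to the terms of the sum $Z(x_1\cdots x_n)$. Suppose $q_t$ has marginals $m_t,m_{t+1}$ for $1\le t<n$. The Markov law $\Gamma$ with these pair marginals has entropy $\sum_{t<n}H(q_t)-\sum_{1<t<n}H(m_t)$. Expanding the relative entropy gives
$$\log Z(x)=\sum_{t\le n}\langle m_t,\log d_{x_t}\rangle+\sum_{t<n}g(q_t)+\frac{H(m_1)+H(m_n)}2+\mathrm{KL}(\Gamma\,\|\,\Gamma_x). \tag{4}$$

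**Step 2: the value of a crease.** Let $m$ be a positive probability vector. The function $\frac12a^{\mathsf T}Ka-\langle m,\log a\rangle$ is strictly convex on $(0,\infty)^E$ and has compact sublevel sets. Its unique minimizer satisfies $a_i(Ka)_i=m_i$. Thus $q^m_{ij}=a_iK_{ij}a_j$ couples $m$ with itself. Put
$$\delta(m)=g(q^m)=-2\langle m,\log a\rangle-H(m).$$

Let $q$ have positive marginals $m,m'$, with corresponding vectors $a,a'$. Since $a^{\mathsf T}Ka=a'^{\mathsf T}Ka'=1$, Jensen's inequality and the Cauchy–Schwarz inequality for $K$ give
$$g(q)-\frac{\delta(m)+\delta(m')}2=\sum_{i,j}q_{ij}\log\frac{a_iK_{ij}a'_j}{q_{ij}}\le\log a^{\mathsf T}Ka'\le0. \tag{5}$$

**Step 3: a weight on cells.** By Birkhoff's contraction theorem [17], the normalized vectors $KD_{\omega_1}\cdots KD_{\omega_n}\mathbf 1$ converge uniformly in $\omega$. The limit $R_\omega$ has entries bounded away from zero and satisfies $R_\omega\propto KD_{\omega_1}R_{\sigma\omega}$. Define probability laws by
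$$m_\omega(i)\propto R_{\rho\omega}(i)\,d_{\omega_0}(i)\,R_\omega(i),$$
$$q_\omega(i,j)\propto R_{\rho\omega}(i)\,d_{\omega_0}(i)\,K_{ij}\,d_{\omega_1}(j)\,R_{\sigma\omega}(j).$$
Then $m_{\rho\omega}=m_\omega$ and $q_{\tau\omega}=q_\omega^{\mathsf T}$. The marginals of $q_\omega$ are $m_\omega$ and $m_{\tau\omega}$.

Reweight $\Gamma_{\omega_1\cdots\omega_n}$ by $R_{\rho\sigma\omega}(i_1)R_{\sigma^n\omega}(i_n)$. The result is a Markov law with pair marginals $q_{\sigma^t\omega}$. Its relative entropy with respect to $\Gamma_{\omega_1\cdots\omega_n}$ is bounded uniformly in $n$ and $\omega$. By (4) and the two symmetries above,
$$\kappa_X=\int\bigl(\langle m_\omega,\log d_{\omega_0}\rangle+g(q_\omega)\bigr)\,d\mu_X(\omega).$$

Now put
$$w(\omega)=g(q_\omega)+\tfrac12\delta(m_\omega)-\tfrac12\delta(m_{\tau\omega}),\qquad W(\omega)=\langle m_\omega,\log d_{\omega_0}\rangle+w(\omega).$$
These functions are bounded. Since $\mu_X$ is $\tau$-invariant, $\int W\,d\mu_X=\kappa_X$. By construction and by (5),
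$$g(q_\omega)=\tfrac12\bigl(w(\omega)+w(\tau\omega)\bigr),\qquad \delta(m_\omega)\ge w(\omega). \tag{6}$$

**Step 4: pullback along the folding.** Take a folding of $Y$ with load $\mu_X$, and set $Y_t=\xi_t(0)$. Put $m_t=m_{\xi_t}=m_{\eta_t}$. If $\xi_{t+1}=\tau\eta_t$, take $q_t=q_{\eta_t}$. Otherwise $\xi_{t+1}=\eta_t$, and we take $q_t=q^{m_t}$.

In both cases $q_t$ has marginals $m_t,m_{t+1}$, and (6) gives $g(q_t)\ge\frac12(w(\eta_t)+w(\xi_{t+1}))$. By (4),
$$\log Z(Y_1\cdots Y_n)\ge\sum_{t=1}^n\tfrac12\bigl(W(\xi_t)+W(\eta_t)\bigr)-O(1).$$
Taking expectations and dividing by $n$ gives $\kappa_Y\ge\int W\,d\mu_X=\kappa_X$. ∎

## B Proof of Theorem 1: Necessity

Suppose (i) fails. By Lemma 3, there are a continuous $W$ and $\varepsilon>0$ with
$$\int W\,d\mu_X\ge V_Y(W)+2\varepsilon.$$
We turn $W$ into a channel.

**Step 1: a finite state space.** For $N\ge1$, let $[\omega]$ be the word $\omega_{-N}\cdots\omega_N$, identified with its reversal. Let $E_N$ be the set of these classes, and let $\ell(v)$ be the central letter of $v$. Define
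$$G(v,v')=\max\Bigl\{\tfrac12\bigl(W(\eta)+W(\xi)\bigr):\ [\eta]=v,\ [\xi]=v',\ \xi\in\{\eta,\tau\eta\}\Bigr\},$$
with $\max\emptyset=-\infty$. The function $G$ is symmetric, and $G(v,v)=\max_{[\eta]=v}W(\eta)$. Hence
$$G(v,v')\le\tfrac12\bigl(G(v,v)+G(v',v')\bigr). \tag{7}$$

For levels $x,y$, put
$$\Delta(x,y)=\log\frac{x+y+2}{2\sqrt{(x+1)(y+1)}} .$$
This is zero if $x=y$ and positive otherwise. Define
$$\Phi_N(x_1\cdots x_n)=\max_{v_1,\dots,v_n}\Bigl\{\sum_{t<n}G(v_t,v_{t+1})-N\sum_{t\le n}\Delta(x_t,\ell(v_t))\Bigr\}.$$
The choice $v_t=[\sigma^tX]$ gives
$$\mathbb E\Phi_N(X_1\cdots X_n)\ge(n-1)\int W\,d\mu_X. \tag{8}$$

**Step 2: the bound for $Y$.** We claim that, for some $N$,
$$\limsup_n\tfrac1n\mathbb E\Phi_N(Y_1\cdots Y_n)\le V_Y(W)+\varepsilon. \tag{9}$$
Otherwise there are $N,n\to\infty$ along which $\frac1n\mathbb E\Phi_N(Y_1\cdots Y_n)>V_Y(W)+\varepsilon$. For each word, choose a maximizing path and pairs $(\eta_t,\xi_{t+1})$ attaining $G(v_t,v_{t+1})$. Extend these sequences arbitrarily to all times. View $(Y_t,\xi_t,\eta_t)$ from a uniform time in $\{1,\dots,n\}$, and take a weak subsequential limit.

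The limit is stationary, its first component has the law of $Y$, and $\xi_{t+1}\in\{\eta_t,\tau\eta_t\}$. Before the limit, $\eta_t$ agrees with $\xi_t$ or with $\rho\xi_t$ on $[-N,N]$. So in the limit $\eta_t\in\{\xi_t,\rho\xi_t\}$. Since $W$ is bounded, the penalty forces the expected proportion of times with $Y_t\ne\ell(v_t)$ to be $O(1/N)$. So in the limit $\xi_t(0)=Y_t$.

The limit is therefore a folding of $Y$, and the integral of $W$ against its load is at least $V_Y(W)+\varepsilon$. This contradiction proves (9). Fix such an $N$.

**Step 3: the channel.** For $\beta>0$, let $K^\beta$ have off-diagonal entries $e^{\beta G(v,v')}$ and diagonal entries $|E_N|e^{\beta G(v,v)}$. Divide row and column $v$ by $e^{\beta G(v,v)/2}$. By (7), the result is diagonally dominant, so $K^\beta$ is positive semidefinite. It is irreducible, because $G([\omega],[\sigma\omega])$ is finite and any two words occur in a common sequence.

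Put $\theta=\beta N$ and $h(v)=1/(\ell(v)+2)$. With $y=\ell(v)$,
$$(1+xh(v))^{-\theta}=e^{-\theta\Delta(x,y)}\,(x+1)^{-\theta/2}\,\chi(v),\qquad \chi(v)=\Bigl(\frac{y+2}{2\sqrt{y+1}}\Bigr)^{\theta}.$$
Let $\hat K(v,v')=K^\beta(v,v')/\sqrt{\chi(v)\chi(v')}$, with Perron root $r$ and Perron vector $\psi$. Then
$$P(v,v')=\frac{\hat K(v,v')\,\psi(v')}{r\,\psi(v)}$$
is irreducible, stochastic and reversible with respect to $\psi^2$. Its symmetrization is $\hat K/r$, so its spectrum is nonnegative.

For this channel, the factors $\chi$ cancel in $Z$ except at the two ends. There are at most $|E_N|^n$ paths, and the diagonal factors contribute at most $|E_N|^n$ to each. Hence
$$\log Z(x_1\cdots x_n)=\beta\Phi_N(x_1\cdots x_n)-\frac\theta2\sum_t\log(x_t+1)-n\log r+e_n+O(1),$$
where $0\le e_n\le2n\log|E_N|$. The controls have the same marginal, so (8) and (9) give
$$\kappa_X(\theta)-\kappa_Y(\theta)\ge\beta\varepsilon-2\log|E_N|.$$
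This is positive for large $\beta$, so (ii) fails. ∎

## C Proof of Theorem 2

Let $k/q$ be in lowest terms, and fix one periodic tape of the Sturmian control $X$. Let $Y$ be ergodic and let $W$ be a continuous weight on cells. By Lemma 3 and Theorem 1, it suffices to fold $Y$ onto this tape with mean weight at least that of the tape itself.

**Loops and crossings.** Call the midpoint of a $1$-slot a *node*, and the stretch between consecutive nodes a *gap*. A gap of length $L$ has $2L$ cells. The first and last carry $1$, and the others carry $0$. The gaps of $Y$ have mean length $q/k$, and those of $X$ have length at least $2$.

A *loop* at a node $v$ of $X$ lays a gap of $Y$ so that it starts and ends at $v$. A *crossing* lays it flat on a gap of $X$ of the same length. Any shift-invariant choice of loops and crossings with matching endpoints defines a folding.

Let $F_v(L)$, for $L\ge1$, be the largest total weight of a loop of length $L$ at $v$. This function is convex. Indeed, a loop passes over half of the $1$-slot, makes a closed walk of $2(L-1)$ steps in the adjacent run of zeros, and returns. View that run as a path whose edges are its cells, with weights $e^{\beta W}$. Let $U_\beta$ be its adjacency matrix and $u$ the indicator of its near end. The best closed walk has weight
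$$\lim_{\beta\to\infty}\beta^{-1}\log\|U_\beta^{L-1}u\|_2^2,$$
which is convex in $L$ by the Cauchy–Schwarz inequality. Taking the maximum over the two sides of $v$ preserves convexity.

Let a gap of $X$ have ends $v,v'$, length $g$ and weight $T$. For $1\le L\le2g-1$, a loop may go out over the first $L$ cells and return. This has two consequences.

(a) If the tape is symmetric about the centre of the gap, then $F_v(g)\ge T$, because mirror cells are the same point of $\Omega$.

(b) $F_v(g+j)+F_{v'}(g-j)\ge2T$ for $|j|\le1$.

**The cases $k=1,2$.** The tape is symmetric about the centre of every gap. Use loops at one fixed node. If $k=1$, convexity gives mean weight at least $F_v(q)$ per gap. If $k=2$, the adjacent gaps have lengths $g$ and $g+1$ with $q=2g+1$, and convexity gives at least $\frac12(F_v(g)+F_v(g+1))$. In both cases (a) completes the argument.

**The cases $k=3,4$.** Write $q=kg\pm1$. A period consists of $k-1$ ordinary gaps of length $g$ and one exceptional gap of length $g\pm1$. The tape is symmetric about the centre of the exceptional gap. If $k=4$, it is also symmetric about the centre of the middle ordinary gap.

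Let $v_2$ be an end of the exceptional gap. Let $v_1$ be its neighbour across an ordinary gap, whose weight we call $T$. Describe a gap length $L$ by its *excess* $e=\pm(L-g)$, with the sign above, and put $f_i(e)=F_{v_i}(L)$. The mean excess of $Y$ is $1/k$. By (a) and symmetry, a period of $X$ weighs at most
$$f_2(1)+2T+(k-3)f_1(0). \tag{10}$$

Add an affine function of the excess to the weight of every loop and crossing. This changes (10), and the mean weight of $k$ gaps of $Y$, by the same amount. It also preserves convexity and (b). We may therefore assume
$$f_1(0)=0,\qquad f_2(1)=-2T=:c.$$
Now (10) is zero, and (b) gives
$$f_2(0)\ge-c,\qquad f_2(-1)\ge-c-f_1(1). \tag{11}$$
It remains to find a folding of nonnegative mean weight.

By convexity, staying at $v_i$ gives at least $(k-1)f_i(0)+f_i(1)$ per $k$ gaps. So assume both of these numbers are negative. Then $f_1(1)<0$ and
$$0>(k-1)f_2(0)+c\ge-(k-2)c.$$
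Hence $c>0$ and $f_2(0)<0$. By (11), the convex function $f_2(e)-ce$ is negative at $0$ and nonnegative at $\pm1$. Using also the convexity of $f_1$, we obtain
$$f_2(e)\ge ce\quad(e\ne0),\qquad f_1(e)\ge f_1(1)\,e\quad(\text{all }e). \tag{12}$$

If excess $0$ never occurs in $Y$, stay at $v_2$. By (12), the mean weight per gap is at least $c/k>0$.

Otherwise, the gaps of excess $0$ cut the gap sequence into finite strings, possibly empty. Lay a string as loops at $v_2$ if its total excess is positive, and at $v_1$ otherwise. Use each gap of excess $0$ as a loop or a crossing, as its two neighbouring strings require.

A gap of excess $0$ then weighs $0$, $-c/2$, or at least $-c$, according as zero, one or two of its neighbouring strings lie at $v_2$. These losses amount to at most $c$ for each string at $v_2$. By (12), such a string weighs at least $c$, since its total excess is a positive integer. A string at $v_1$ has nonnegative weight, again by (12). Hence the mean weight is nonnegative. ∎

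## D Proof of Theorem 3

We show that there is no least control, ergodic or not. Frequencies below are stationary probabilities per slot.

**Step 1: neighbouring levels.** A folding has no crease at a slot boundary where the letter changes. So if $\{Y_0,Y_1\}=\{x,y\}$ with $x\ne y$, then both $\eta_0$ and $\xi_1$ lie in the set $\{\omega:\{\omega_0,\omega_1\}=\{x,y\}\}$. Hence $X\le_{\rm fold}Y$ implies
$$\mathbb P(\{Y_0,Y_1\}=\{x,y\})\le\mathbb P(\{X_0,X_1\}=\{x,y\}).$$

Let $x$ have the smallest mass, and let $y$ be any other level. Let $Y$ alternate between $x$ and $y$ with probability $2\nu(x)$, and be constant otherwise, with weights that give the marginal $\nu$. The left side is then $2\nu(x)$. So, in a least control, both neighbours of every $x$ equal $y$.

With three or more levels this cannot hold for every $y$, which proves case 1. With two levels and $p\le1/2$, it shows that a least control contains no $11$.

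**Step 2: a step of Euclid's algorithm.** Let $X$ be least, with $p<1/2$. Let $X^\downarrow$ be the stationary process obtained by deleting the $0$ after each $1$. Its frequency of ones is $p/(1-p)$. We claim that $X^\downarrow$ is least.

Let $Y$ have that frequency, and obtain the stationary process $Y^\uparrow$ by inserting a $0$ after each $1$. Take a folding of $Y^\uparrow$ with load $\mu_X$. Call a $0$-cell that touches a $1$-slot a *buffer*. As in Step 1, every buffer of $Y^\uparrow$ lies on a buffer of $X$. Buffers make up the same proportion $p$ of the cells in both tapes. So, almost surely, no other cell of $Y^\uparrow$ lies on a buffer.

Contract every buffer to a point in both tapes. Each run of zeros loses one slot, so the tapes become those of $Y$ and $X^\downarrow$. Since exactly the buffers lie on buffers, the remaining cells still form a continuous folded tape. The new slot midpoints are the old midpoints of $1$-slots and the old boundaries between two $0$-slots. Each of these lies on a point of the same kind, so slots lie on slots.

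The induced stationary sequence is therefore a folding of $Y$. Its load is the image of $\mu_X$ conditioned on non-buffers, which is $\mu_{X^\downarrow}$. This proves the claim.

**Step 3: the form of a least control for $4/9<p<1/2$.** Write $p=1/(2+\alpha)$ with $0<\alpha<1/4$, and put $M=\lceil1/\alpha\rceil\ge5$. Suppose $X$ is least. Then $X^\downarrow$ is least and has $1/\alpha$ ones per zero.

Apply Steps 1 and 2 with the letters exchanged, $M-1$ times. Each application removes a $1$ after every $0$. The result is least and has between $0$ and $1$ ones per zero, with $0$ excluded. By Step 1 it contains no $11$. So consecutive zeros of $X^\downarrow$ are separated by $M-1$ or $M$ ones.

Thus $X$ is a concatenation of the blocks $b_{M-1}$ and $b_M$, where
$$b_j=00\,1\,(01)^{j-1},$$
and $b_M$ has positive frequency. Obtain $Y$ from $X$ by replacing every $b_M$ with
$$b^*=00\,1\,0\,1\,00\,11\,0\,1\,(01)^{M-5}.$$
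This changes one factor $0101$ to $0011$, so $Y$ is stationary and has the same marginal. Call the initial $00$ of each block of $Y$ *original*.

**Step 4: this $Y$ does not fold onto $X$.** Suppose it does. Let $f$ be the frequency of blocks, which is the frequency of $00$ in $X$. Each run of equal letters in $Y$ lies within one run of $X$, and consecutive runs lie in adjacent runs.

Call a run of zeros in $Y$ *captured* if it lies in a $00$ of $X$. Let $f_1$ and $f_2$ be the frequencies of captured runs of lengths one and two. The load on the slots of the runs $00$ gives $f_1+2f_2=2f$. Every captured run begins and ends on an outer cell of its $00$, and the load on these cells gives $2(f_1+f_2)\le2f$. Therefore $f_1=0$ and $f_2=f$.

The two runs of ones beside a captured run lie on $1$-slots adjacent to a $00$ of $X$. Such slots have frequency $2f$. No run of ones in $Y$ has $00$ on both sides, so these flanking runs are distinct and also have frequency $2f$. By the condition on the load, they all have length one. The inserted $00$ in $b^*$ is followed by $11$, so it is never captured. Since $f_2=f$, every original $00$ is captured.

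Between consecutive original pairs, $Y$ has exactly $2M-3$ runs, both in $b_{M-1}$ and in $b^*$. The folded tape therefore stays within $M-1$ runs of some $00$ of $X$. But $b_M$ has $2M-1$ runs after its initial pair, and the middle one is $M$ runs from the nearest $00$. This slot has positive frequency and receives no load, a contradiction. So no $p\in(4/9,1/2)$ has a least control.

**Step 5: continued fractions.** Let $\mathcal U$ be the set of $p\in(0,1)$ that have a least control. It is invariant under $p\mapsto1-p$. By Step 2, we may lower $1/p$ by one and remain in $\mathcal U$, as long as $1/p>2$.

Let $p\in\mathcal U$ satisfy $p\le1/2$ and $p_1>0$. Then $\mathcal U$ contains, in turn,
$$\frac1{2+p_1},\qquad\frac1{1+p_1},\qquad p'=\frac1{1+1/p_1}.$$
Here $p'<1/2$ and $\{1/p'\}=p_2$. By induction, $1/(2+p_j)\in\mathcal U$ whenever $p_j>0$. Step 4 now rules out $0<p_j<1/4$, which proves case 2.

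Finally, almost every real number has unbounded partial quotients, so almost every $p$ falls under case 2. ∎
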